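# Model Specification Tests for Multivariate Dynamic Regression Models with Many Equations and Many Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Wald tests for regression systems in which regressors and errors feed back on each other over time. The generalized Durbin test of Moriya and Noda (2026) has a chi-square limit when the size of the system is fixed. We show that, with a plug-in covariance matrix, it over-rejects when the number of equations is of order $T^{2/3}$. We then construct a bias-corrected estimator and test that remain valid whenever the number of equations plus regressors is $o(T)$. The test has the usual chi-square size and power for any number of linear restrictions, which may be almost $T^2$. It needs four moments and no sparsity. A bootstrap version also allows conditional heteroskedasticity. The dimension condition is sharp: when it fails, no test of the intercepts has both chi-square size and chi-square power.

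## 1 Introduction

Economic models often restrict many equations at once. A factor pricing model, for instance, sets one intercept to zero for every asset. The standard test of this hypothesis (Gibbons et al., 1989) starts from static least squares, which is generally inconsistent when regressors and errors respond to each other's past.

Moriya and Noda (2026), henceforth MN, solve this problem for systems of fixed size, building on Baillie et al. (2024). They let regressors and errors follow a joint vector autoregression (VAR) whose innovations are i.i.d., have more than four moments, and form two independent blocks. Their main result, Theorem 3 with Corollary 5, is that a generalized Durbin (GD) estimator is asymptotically normal and that its Wald statistic is asymptotically chi-square.

The fixed-size approximation deteriorates quickly as equations are added. With ten equations and $T=100$, the asymptotic 5% test rejects a true null about 20% of the time in MN's experiments. Their application has up to 25 equations and $T=207$. Their bootstrap performs well in simulations, but its theory also holds the dimension fixed.

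We obtain four results for $N$ equations and $k$ regressors, both of which may grow. First, the plug-in GD test of zero intercepts fails at $N\asymp T^{2/3}$, and we compute its limiting size. Second, and mainly, a corrected estimator and statistic recover the conclusions of MN's theorem under the single growth condition
$$
(N+k)/T\to0 .
$$
There is no logarithmic loss and no limit on the number of restrictions. For a fixed system, the estimator is asymptotically at least as precise as GD. Third, a bootstrap keeps the correct size in the same range when the innovations are neither i.i.d. nor independent across blocks. Last, no procedure attains the same size and power under a weaker growth condition.

Section 2 presents the model and the results, and Section 3 concludes. All proofs are in the Appendix.

### Related literature

Three lines of work are close to ours. The first concerns time series regressions of growing dimension. Gupta and Seo (2023) test many restrictions in one equation, allowing heteroskedasticity and infinite lag order. Their primitive conditions for autoregressions require $o(T^{1/3})$ regressors. Mikusheva and Sølvsten (2025) allow proportionally many regressors and correct the least squares bias, for a scalar contrast and linear feedback of finite horizon. Here the feedback has infinite horizon and the hypothesis may involve every intercept and slope in the system.

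The second concerns tests of high-dimensional hypotheses. For independent data, Bai and Saranadasa (1996) show that Hotelling's test loses power in proportional dimension, He et al. (2021) locate the breakdown of chi-square approximations, and Anatolyev and Sølvsten (2023) test many restrictions under heteroskedasticity. The intercept tests of Pesaran and Yamagata (2024) and Ma et al. (2024) allow more assets than we do. However, they limit cross-sectional dependence and rely on static least squares, so they do not cover MN's model. We borrow the deletion of diagonal terms from Chen and Qin (2010), and the use of subsample estimates and sign changes from Ibragimov and Müller (2010) and Canay et al. (2017).

The third concerns higher-order bias correction. Our estimator adapts the idea of estimating a Neumann series by $U$-statistics (Robins et al., 2008; Liu et al., 2017; Liu and Li, 2023). Liu et al. (2026) bound the variance of related statistics by graph counting. Those papers treat scalar functionals of i.i.d. data. Our main technical step, Lemma A.1, bounds such statistics up to order $\log T$ for dependent data with four moments, uniformly over matrix-valued contrasts.

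## 2 Model and Test

### 2.1 Setup

We observe $w_t=(x_t',y_t')'$ for $t=1-p,\dots,T$, where
$$
y_t=\alpha+Bx_t+u_t,\qquad \operatorname{vec}B=H\beta,\qquad \mathbb Ex_t=\mu,\qquad \mathbb Eu_t=0 .
$$
Here $y_t\in\mathbb R^N$, the vector $x_t\in\mathbb R^k$ lists the distinct regressors, and $H$ is a known matrix of full column rank. Common regressors correspond to $H=I$, and equation-specific regressors to a selection matrix. Put $m=N+k$, $\kappa=(\alpha',\beta')'$ and $z_t=((x_t-\mu)',u_t')'$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector $v$, let $|v|_s=\sup_{\|a\|=1}(\mathbb E|a'v|^s)^{1/s}$. The constants $p\ge1$, $C_0<\infty$ and $\rho\in(0,1)$ are fixed. Everything else in the model may change with $T$, so the results are uniform over the processes allowed.

**Assumption 1 (Stable joint dynamics):** We have $z_t=\sum_{j=1}^p\Psi_jz_{t-j}+\varepsilon_t=\sum_{j\ge0}\Xi_j\varepsilon_{t-j}$. The sequence $\varepsilon_t=(\varepsilon_{x,t}',\varepsilon_{u,t}')'$ is white noise with positive definite covariance $\Sigma=\operatorname{diag}(\Sigma_{xx},\Sigma_{uu})$, and $\|\Sigma^{-1/2}\Xi_j\Sigma^{1/2}\|\le C_0\rho^j$.

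**Assumption 2 (Independent innovations):** The $\varepsilon_t$ are i.i.d., $\varepsilon_{x,t}$ is independent of $\varepsilon_{u,t}$, and $|\Sigma^{-1/2}\varepsilon_t|_4\le C_0$.

Assumption 1 is MN's weakest exogeneity condition, $EBD$, with $p$ an upper bound on the lag order. Any fixed process satisfying their assumptions satisfies ours. We do not bound $\mu$, $B$ or the eigenvalues of $\Sigma$, so the errors may contain strong common factors.

Let $X_t=(1,x_t',w_{t-1}',\dots,w_{t-p}')'\in\mathbb R^d$, where $d=1+k+pm$, and let $Q=\mathbb EX_tX_t'$. The Durbin regression is
$$
y_t=\Theta X_t+\varepsilon_{u,t},\qquad B=\Theta S,
$$
where $S$ selects the columns belonging to $x_t$. With $\Omega$ the long-run covariance of $u_t$, define
$$
V=\mathcal J\begin{pmatrix}\Omega&0\\0&V_\beta\end{pmatrix}\mathcal J',\qquad
V_\beta=\big[H'(\Sigma_{xx}\otimes\Sigma_{uu}^{-1})H\big]^{-1},\qquad
\mathcal J=\begin{pmatrix}I&-(\mu'\otimes I_N)H\\0&I\end{pmatrix}.\tag{1}
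$$

We test $H_0:R\kappa=r$ at a fixed level $\gamma\in(0,1)$, where $R$ has $q$ linearly independent rows. Let $c_q$ and $z_\gamma$ be the upper $\gamma$ quantiles of $\chi^2_q$ and $\mathcal N(0,1)$. The benchmark power function is
$$
\pi_q(\lambda)=\mathbb P\{\chi_q^2(\lambda)>c_q\},\qquad \lambda=T(R\kappa-r)'(RVR')^{-1}(R\kappa-r).
$$

### 2.2 The size distortion of the GD test in systems with many equations

We first relate $V$ to the asymptotic covariance $V^{\rm GD}$ of MN's estimator.

**Proposition 1:** *For a fixed process satisfying the conditions of MN's Theorem 3, $V\preceq V^{\rm GD}$. Equality holds with common regressors.*

*Proof.* See Appendix A.2.

Let $\mathcal W^{\rm GD}$ be the GD Wald statistic for $\alpha=0$, with (1) evaluated at full-sample least squares estimates. These are the estimates of Step 1 below, computed from the sample second moments of all $T$ dates.

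**Proposition 2 (Over-rejection):** *Let $p=1$, $H=I$, $k$ be fixed, and $w_t$ be i.i.d. $\mathcal N(0,I_m)$. If $N\to\infty$ and $N^{3/2}/T\to c\in[0,\infty)$, then*
$$
\mathbb P(\mathcal W^{\rm GD}>c_N)\to\Phi\big(3c/\sqrt2-z_\gamma\big).
$$

*Proof.* See Appendix A.3.

For $N=10$, $\gamma=0.05$ and $T=100,200,400,800$, the formula gives $0.165$, $0.095$, $0.070$ and $0.059$. MN report $0.201$, $0.109$, $0.076$ and $0.063$ in their block-diagonal design with two regressors. That design is serially dependent, so the comparison is only indicative.

### 2.3 Asymptotic properties of the bias-corrected Durbin estimator

To pass this barrier we modify both the estimator and the statistic. Set
$$
K=\lceil (T/m)^{1/4}\rceil,\quad L=\lceil\log T\rceil,\quad g=\lceil T^{1/4}\rceil,\quad n_0=\lfloor T/K\rfloor,\quad b=\Big\lfloor\frac{T-n_0}{2KL}\Big\rfloor-g,\quad n=Lb .
$$
Dates $1,\dots,n_0$ form a pilot sample. It is followed by $2KL$ consecutive *stretches* of length $b+g$, and the last $b$ dates of each stretch form a *block*. The blocks are grouped into $2K$ *segments* of $L$ blocks each. If $m/T\to0$, then $K\to\infty$, $2Kn/T\to1$, $m/n\to0$ and $m/n_0\to0$.

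**(Step 1) Pilot estimation.** Let $v_t=(X_t',y_t')'$ and $G=\mathbb Ev_tv_t'$. From the pilot sample compute a symmetric matrix $\widetilde G$ such that
$$
\|G^{-1/2}\widetilde GG^{-1/2}-I\|\xrightarrow{p}0 .\tag{2}
$$
Lemma 1 supplies one. Using $\widetilde G$ as the moment matrix in the least squares formulas, compute:

- the $X_t$ block $\widetilde Q$, and the coefficient $\widetilde\mu$ of $x_t$ on the constant;
- the coefficient $\widetilde\Theta$ and residual covariance $\widetilde\Sigma_{uu}$ of $y_t$ on $X_t$, and $\widetilde B=\widetilde\Theta S$;
- the lag polynomial $\widetilde\Pi(\cdot)$ and residual covariance $\widetilde\Sigma_w$ of a VAR($p$) with intercept for $w_t$, and the leading $k\times k$ block $\widetilde\Sigma_{xx}$ of $\widetilde\Sigma_w$.

Put $\widetilde\Lambda=\widetilde\Pi(1)^{-1}\widetilde\Sigma_w\widetilde\Pi(1)^{-1\prime}$ and $\widetilde\Omega=(-\widetilde B,I)\widetilde\Lambda(-\widetilde B,I)'$. Substitution in (1) gives $\widetilde V_\beta$ and $\widetilde V$. All these inverses exist with probability tending to one.

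**(Step 2) Bias correction and GLS.** For a segment with blocks $I_1,\dots,I_L$, define the updates
$$
\mathcal U_j(M)=M+\frac1b\sum_{t\in I_j}(y_t-MX_t)X_t'\widetilde Q^{-1}.
$$
Apply each update once, average over the $L!$ orderings, and impose the structure of $B$:
$$
\widehat\Theta=\frac1{L!}\sum_{\pi}\mathcal U_{\pi(L)}\circ\dots\circ\mathcal U_{\pi(1)}(\widetilde\Theta),\qquad
\widehat\beta=\widetilde V_\beta H'(\widetilde\Sigma_{xx}\otimes\widetilde\Sigma_{uu}^{-1})\operatorname{vec}(\widehat\Theta S).
$$
Let $\operatorname{vec}\widehat B=H\widehat\beta$. Because the updates are affine, a recursion over subsets of blocks computes $\widehat\Theta$ with at most $L2^L=O(T)$ updates.

**(Step 3) Intercepts and the test statistic.** Arrange the segments in $K$ pairs. For pair $i$, index its two segments by $1$ and $2$, let bars denote segment means, and set
$$
\widehat\kappa_i=\frac12\begin{pmatrix}\bar y_1-\widehat B_2\bar x_1+\bar y_2-\widehat B_1\bar x_2\\ \widehat\beta_1+\widehat\beta_2\end{pmatrix},\qquad
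\nu_i=\sqrt{2n}\,(R\widetilde VR')^{-1/2}(R\widehat\kappa_i-r).
$$
The estimator and the Wald statistic are
$$
\widehat\kappa=\frac1K\sum_{i=1}^K\widehat\kappa_i,\qquad
\mathcal W=q+\frac1{K-1}\sum_{i\ne j}\nu_i'\nu_j .
$$

Each update multiplies the bias by the small matrix $I-Q\widetilde Q^{-1}$, so $L$ updates reduce it below every power of $T$. A single ordering is too noisy, since a block may have fewer observations than regressors. Averaging over orderings removes this noise. Finally, omitting the terms $i=j$ centers $\mathcal W$ at $q$ under the null, however slowly $\widetilde V$ converges.

**Lemma 1 (Pilot estimators):** *Suppose Assumption 1 holds and $m/T\to0$.*

*(i) Let $\omega=(m/n_0)^{1/10}$. Let $\operatorname{tm}(a)$ be $n_0^{-1}\sum_{t=1}^{n_0}(a'v_t)^2$ with the $\lfloor\omega n_0\rfloor$ largest terms deleted. Choose a positive definite $\widetilde G$ that minimizes $\sup_{a\neq0}|\operatorname{tm}(a)/(a'\widetilde Ga)-1|$ to within $1/T$. Then (2) holds under Assumption 2, and also under Assumption 3 below.*

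*(ii) Under Assumption 2, the ordinary matrix $\widetilde G=n_0^{-1}\sum_{t=1}^{n_0}v_tv_t'$ satisfies (2) if $n_0\mathbb P(\varepsilon_t'\Sigma^{-1}\varepsilon_t>cn_0)\to0$ for every $c>0$. This holds if $\Sigma^{-1/2}\varepsilon_t$ has independent coordinates, or if $m^2/n_0\to0$.*

*Proof.* See Appendix A.4.

The estimator in (i) follows the directional trimming of Oliveira and Rico (2024). From now on, $\widetilde G$ is any pilot satisfying (2).

**Theorem 1 (Asymptotic distribution):** *Suppose Assumptions 1 and 2 hold and $m/T\to0$. For every sequence of nonzero vectors $a$,*
$$
\frac{\sqrt T\,a'(\widehat\kappa-\kappa)}{(a'Va)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \|V^{-1/2}\widetilde VV^{-1/2}-I\|\xrightarrow{p}0 .
$$

**Theorem 2 (Wald test of arbitrarily many restrictions):** *Under the same conditions, for every sequence of hypotheses $(R,r)$ with $1\le q\le\dim\kappa$ and every sequence of true values $\kappa$,*
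$$
\mathbb P(\mathcal W>c_q)-\pi_q(\lambda)\to0 .
$$
*In particular, the rejection probability tends to $\gamma$ under $H_0$.*

*Proof of Theorems 1 and 2.* See Appendices A.5–A.7.

For example, take $H=I$ and $N=k=\lfloor T/\log T\rfloor$. All intercepts and slopes can then be tested jointly, although they number about $T^2/\log^2T$. The limiting power is that of a Wald test based on an exactly normal estimator with known covariance $V/T$.

### 2.4 Bootstrap-based Wald test under conditional heteroskedasticity

Assumption 2 excludes volatility clustering. To relax it, let $\varepsilon_t=f(e_t,e_{t-1},\dots)$ with i.i.d. shocks $e_t$, and let $\mathcal F_t=\sigma(e_s:s\le t)$. Following Wu (2005), a superscript $(j)$ on a variable dated $t$ means that the shocks $e_s$, $s\le t-j$, have been replaced by independent copies.

**Assumption 3 (Dependent innovations):**

**[1]** $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\varepsilon_{u,t}\varepsilon_{x,t}'\mid\mathcal F_{t-1}]=0$.

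**[2]** $|\Sigma^{-1/2}\varepsilon_t|_4\le C_0$ and $|\Sigma^{-1/2}(\varepsilon_t-\varepsilon_t^{(j)})|_4\le C_0\rho^j$ for $j\ge1$.

**[3]** $|Q^{-1/2}X_t\otimes\Sigma_{uu}^{-1/2}\varepsilon_{u,t}|_4\le C_0$.

**[4]** The vector stacking $\Sigma^{-1/2}\varepsilon_t$ and $\Sigma_{xx}^{-1/2}\varepsilon_{x,t}\otimes\Sigma_{uu}^{-1/2}\varepsilon_{u,t}$ has covariance at least $C_0^{-1}I$.

Given Assumption 1, Assumption 2 implies Assumption 3 with a larger $C_0$ (Appendix A.1). Under Assumption 3 alone, (1) need not be the covariance of the estimator, so we change the critical value. Draw independent uniform signs $\sigma_1,\dots,\sigma_K$ and form
$$
\mathcal W(\sigma)=q+\frac1{K-1}\sum_{i\ne j}\sigma_i\sigma_j\nu_i'\nu_j .
$$
Let $c^*$ be its upper $\gamma$ quantile given the data. No re-estimation is needed.

**Theorem 3 (Bootstrap validity):** *Suppose Assumptions 1 and 3 hold and $m/T\to0$. For every sequence $(R,r)$:*

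*(i) $\mathbb P(\mathcal W>c^*)\to\gamma$ under $H_0$.*

*(ii) $\mathbb P(\mathcal W>c^*)\to1$ if $\lambda/\sqrt q\to\infty$.*

*(iii) $\mathbb P(\mathcal W>c^*)-\pi_q(\lambda)\to0$ if Assumption 2 also holds.*

*Proof.* See Appendices A.5–A.7.

### 2.5 The necessity of the dimension condition

Take $H=I$ and $H_0:\alpha=0$. Let $\mathcal G_T$ be the set of processes in which $z_t$ is i.i.d. $\mathcal N(0,\operatorname{diag}(I_k,\Sigma_{uu}))$ and $\mu=0$, with arbitrary $\alpha$, $B$ and $\Sigma_{uu}\succ0$. These processes satisfy Assumptions 1 and 2 with $C_0=2$, and $\lambda=T\alpha'\Sigma_{uu}^{-1}\alpha$.

**Theorem 4 (Necessity):** *Suppose $\limsup m/T>0$. Let $\varphi_T$ be any tests whose maximal null rejection probability over $\mathcal G_T$ is at most $\gamma+o(1)$. Then*
$$
\limsup_{T\to\infty}\ \sup_{\mathcal G_T}\ \big[\pi_N(\lambda)-\mathbb E\varphi_T\big]>0 .
$$

*Proof.* See Appendix A.8.

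Hence a procedure with the property in Theorem 2 exists if and only if $(N+k)/T\to0$.

## 3 Conclusion

Wald inference under dynamic regressor–error dependence extends from fixed systems to systems of dimension $o(T)$, with any number of restrictions and no first-order loss of power. The plug-in GD test does not reach this range, and no test has the same size and power beyond it.

The results are asymptotic and hold the lag order fixed. The number of pairs $K$ grows slowly, and we make no claim that our test improves on MN's bootstrap in small samples. The trimmed pilot, which is needed only when Lemma 1(ii) does not apply, is defined by an optimization for which we give no fast algorithm. Theorem 4 leaves room for correctly sized tests of lower power when $m/T$ does not vanish.

## Appendix

Throughout, $C$ denotes constants depending only on $(p,C_0,\rho)$. Minkowski's inequality gives, for any nonrandom matrix $M$,
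$$
(\mathbb E\|Mv\|^4)^{1/4}\le\|M\|_F\,|v|_4 .\tag{3}
$$

### A.1 Standardization

Transform the data to $x_t^*=\Sigma_{xx}^{-1/2}(x_t-\mu)$ and $y_t^*=\Sigma_{uu}^{-1/2}(y_t-\alpha-Bx_t)$, and transform $\widetilde G$ accordingly. Replace $H$ by $(\Sigma_{xx}^{1/2}\otimes\Sigma_{uu}^{-1/2})HV_\beta^{1/2}$, which has orthonormal columns.

The vector $X_t$ changes by an invertible linear map, and $y_t$ by an invertible map plus a linear function of $X_t$. Least squares formulas and the updates $\mathcal U_j$ commute with these changes. Substitution in Steps 1–3 then gives
$$
\widehat\kappa_i^*=\mathcal D(\widehat\kappa_i-\kappa),\qquad \widetilde V^*=\mathcal D\widetilde V\mathcal D',\qquad \mathcal D=\operatorname{diag}(\Sigma_{uu}^{-1/2},V_\beta^{-1/2})\mathcal J^{-1}.
$$
If $(R,r)$ is replaced by $(R\mathcal D^{-1},r-R\kappa)$, then $\nu_i$ and $\lambda$ are unchanged. The assumptions, condition (2) and the criterion in Lemma 1 are also invariant. For the rest of A.1 and in A.4–A.7 we therefore assume
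$$
\kappa=0,\quad\mu=0,\quad\Sigma=I,\quad H'H=I,\quad w_t=z_t,\quad V=\operatorname{diag}(\Omega,I).
$$

The recursion $\Psi_j=\Xi_j-\sum_{i<j}\Psi_i\Xi_{j-i}$ gives $\|\Psi_j\|\le C$. The moving average filter and its inverse are thus bounded on the unit circle, and the spectral density of $z_t$ lies between $C^{-1}I$ and $CI$. The same bounds follow for $G$, $Q$, $\Omega$ and $V$.

Step 1 uses a bounded number of products of bounded matrices and inverses of well-conditioned ones. By (2), all its outputs are therefore consistent in operator norm. This proves the second claim of Theorem 1.

Since $\varepsilon_{x,t}$ is linear in $X_t$ and $\mathbb EX_t\varepsilon_{x,t}'=S$,
$$
S'Q^{-1}X_t=\varepsilon_{x,t}.\tag{4}
$$
Assumptions 1 and 3[2] give, after enlarging $\rho<1$,
$$
|v_t|_4\le C,\qquad |v_t-v_t^{(j)}|_4\le C\rho^j\quad(j\ge0).\tag{5}
$$

Under Assumption 2, take $e_t=\varepsilon_t$. Parts [1] and [2] of Assumption 3 are immediate. Part [3] follows from (3) and (5), because $\varepsilon_{u,t}$ is independent of $X_t$. The covariance in [4] equals $I$, because the blocks are independent and centered.

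Finally, let $\Xi_u$ be the last $N$ rows of $\sum_j\Xi_j$, so that $\Omega=\Xi_u\Xi_u'$, and put
$$
\psi_t=\begin{pmatrix}\Xi_u\varepsilon_t\\ H'(\varepsilon_{x,t}\otimes\varepsilon_{u,t})\end{pmatrix},\qquad V_0=\mathbb E\psi_t\psi_t' .
$$
Under Assumption 3, $\psi_t$ is a martingale difference, $|\psi_t|_4\le C$ by (4), and $C^{-1}I\preceq V_0\preceq CI$. Under Assumption 2, $V_0=V$.

### A.2 Proof of Proposition 1

Let $H=I$, and let hats denote MN's first-step least squares estimates. Write $\bar u_j$ and $\bar x_j$ for the sample means of $y_{t-j}-\widehat Bx_{t-j}$ and $x_{t-j}$. Evaluate their second-step residual at $\widehat B$ and at
$$
\widehat\alpha^{\rm GD}=\bar u_0+\Big(I-\sum_j\widehat\Psi_{uu,j}\Big)^{-1}\sum_j\big[\widehat\Psi_{uu,j}(\bar u_0-\bar u_j)+\widehat\Psi_{ux,j}(\bar x_0-\bar x_j)\big].\tag{6}
$$
It equals the first-step residual, which is orthogonal to $X_t$. So $(\widehat\alpha^{\rm GD},\widehat B)$ solves the second-step normal equations. The differences of means in (6) are $O_p(1/T)$, and
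$$
\widehat B-B=T^{-1}\sum_t\varepsilon_{u,t}\varepsilon_{x,t}'\Sigma_{xx}^{-1}+o_p(T^{-1/2}).
$$
The sum is uncorrelated with $\sum_tu_t$ by independence of the blocks. This gives (1) with $H=I$, which we call $V^U$.

Now consider equation-specific regressors. Both the GD estimator and the unrestricted estimator just described are smooth functions of the sample second moments of $v_t$. They coincide whenever the unrestricted estimates of the excluded coefficients are zero, and those estimates have a Jacobian of full row rank.

To first order, the GD error is therefore $M$ times the unrestricted error, for some $M$ with $M\bar H=I$, where $\bar H=\operatorname{diag}(I,H)$. The Gauss–Markov inequality yields $V^{\rm GD}=MV^UM'\succeq[\bar H'(V^U)^{-1}\bar H]^{-1}=V$. ∎

### A.3 Proof of Proposition 2

Put $D=T^{-1}\sum_{t=1}^Tw_tw_t'-I$ and $\Gamma=T^{-1}\sum_{t=1}^Tw_tw_{t-1}'$. Both have norm $O_p(\sqrt{m/T})$ by the usual bound for Gaussian sample covariances; for $\Gamma$, treat odd and even dates separately. The centered moment matrices in the VAR regression differ from $I+D$ and $\Gamma$ by matrices of bounded rank and norm $O_p(m/T)$.

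Up to such matrices, $\widehat\Pi(1)=I-\Gamma(I+D)^{-1}$ and $\widehat\Sigma_w=I+D-\Gamma(I+D)^{-1}\Gamma'$. A second-order expansion gives
$$
\operatorname{tr}\widehat\Lambda^{-1}=m-\operatorname{tr}D-2\operatorname{tr}\Gamma+\operatorname{tr}D^2+2\operatorname{tr}\Gamma\Gamma'+4\operatorname{tr}D\Gamma+O_p\big(m(m/T)^{3/2}+m/T\big).
$$
The remainder is $o_p(\sqrt m)$. The five traces have means $0$, $0$, $m(m+1)/T$, $m^2/T$ and $0$. The last mean vanishes because $w_t\mapsto(-1)^tw_t$ reverses the sign of $\Gamma$ and leaves $D$ unchanged. The expected squared norms of their gradients in the data are $O(m/T)$, so their variances tend to zero by the Gaussian Poincaré inequality. Hence
$$
\operatorname{tr}\widehat\Lambda^{-1}=m+3m^2/T+o_p(\sqrt m).
$$

The vector $\zeta=(T+1)^{-1/2}\sum_{t=0}^Tw_t$ is $\mathcal N(0,I_m)$. It is independent of $(\widehat B,\widehat\Lambda)$, which are invariant to shifts of the data. With $M=(-\widehat B,I)$, equation (6) gives $\|\sqrt T\widehat\alpha^{\rm GD}-M\zeta\|=O_p(\sqrt{m/T})$. The contribution of $\widehat\mu$ to the intercept block of (1) has norm $O_p(1/T)$. Therefore
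$$
\mathcal W^{\rm GD}=\zeta'M'(M\widehat\Lambda M')^{-1}M\zeta+o_p(\sqrt m).
$$
The matrix of this quadratic form differs from $\widehat\Lambda^{-1}$ by a matrix of rank $k$ and norm $O_p(1)$. Also $\|\widehat\Lambda^{-1}-I\|_F^2=o_p(m)$. Conditioning on $(\widehat B,\widehat\Lambda)$, we obtain $\mathcal W^{\rm GD}=\|\zeta\|^2+3m^2/T+o_p(\sqrt m)$. Thus $(\mathcal W^{\rm GD}-N)/\sqrt{2N}\xrightarrow{d}\mathcal N(3c/\sqrt2,1)$. ∎

### A.4 Proof of Lemma 1

*(i)* Let $f$ be 1-Lipschitz with $f(0)=0$. For a stationary sequence $\xi_t\in\mathbb R^{d+N}$, set
$$
\mathcal R(f,\xi)=\mathbb E\sup_{a'Ga=1}\Big|\frac1{n_0}\sum_{t=1}^{n_0}\{f(a'\xi_t)-\mathbb Ef(a'\xi_t)\}\Big| .
$$
If $\xi_t$ depends on $j$ consecutive shocks, it splits into $j$ i.i.d. subsequences. Symmetrization and contraction on each give $\mathcal R(f,\xi)\le C|\xi_t|_2(jm/n_0)^{1/2}$.

Let $v_t^{[j]}=\mathbb E[v_t\mid e_t,\dots,e_{t-j+1}]$. By (5) and Jensen's inequality, $|v_t-v_t^{[j]}|_2\le C\rho^j$. Apply the preceding bound to $v^{[J]}$, and also, with the absolute value in place of $f$, to each $v^{[j+1]}-v^{[j]}$ with $j\ge J$. For $J=\lceil(n_0/m)^{1/2}\rceil$ this yields
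$$
\mathcal R(f,v)\le C(Jm/n_0)^{1/2}+C\sum_{j\ge J}j^{1/2}\rho^j\le C(m/n_0)^{1/4}=C\omega^{5/2}.
$$

Let $F_M(a)=n_0^{-1}\sum_t\min\{(a'v_t)^2,M^2\}$. The truncated square is $2M$-Lipschitz and its bias is at most $C/M^2$. Hence
$$
\sup_{a'Ga=1}|F_M(a)-1|=O_p(M\omega^{5/2}+M^{-2}).
$$
Similarly, $\sup_an_0^{-1}\sum_t|a'v_t|=O_p(1)$. So, with probability tending to one, for every such $a$ at most $\lfloor\omega n_0\rfloor$ of the $|a'v_t|$ exceed $\omega^{-2}$. On that event,
$$
F_{\omega^{-1/4}}(a)-\omega^{1/2}\le\operatorname{tm}(a)\le F_{\omega^{-2}}(a).
$$
The criterion is therefore $o_p(1)$ at $G$, and hence at $\widetilde G$. Together these two facts give (2). The criterion is continuous, so $\widetilde G$ can be chosen measurably from a countable dense set.

*(ii)* We use Theorem 1 of Tikhomirov (2018). For $n'\ge2d'$ i.i.d. centered vectors $\xi_i\in\mathbb R^{d'}$ with identity covariance and $|\xi_i|_4\le C$, with probability at least $1-1/d'$,
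$$
\Big\|\frac1{n'}\sum_i\xi_i\xi_i'-I\Big\|\le \frac{C}{n'}\max_i\|\xi_i\|^2+C\Big(\frac{d'}{n'}\Big)^{1/2}\Big(1+\log^4\frac{n'}{d'}\Big).
$$
Along subsequences with bounded dimension, Chebyshev's inequality serves instead.

For fixed $J$, the vectors $(\varepsilon_t',\dots,\varepsilon_{t-J}')'$ split into $J+1$ i.i.d. subsequences. By the tail condition, their sample second moment matrix is consistent in operator norm. Their sample mean is $o_p(1)$ in norm. Consistency thus holds for $v_t$ with its moving average truncated at lag $J$.

The same theorem shows that the matrix with rows $\varepsilon_t'$, $|t|\le n_0$, has norm $O_p(\sqrt{n_0})$. The data matrix of the discarded lags therefore has norm at most $\rho^JO_p(\sqrt{n_0})+o_p(1)$, where the second term covers lags beyond $n_0$. Letting $J\to\infty$ proves (2). The two sufficient conditions follow from Chebyshev's inequality, using $\operatorname{Var}\|\varepsilon_t\|^2\le Cm$ and $\mathbb E\|\varepsilon_t\|^4\le Cm^2$, respectively. ∎

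### A.5 Averages over orderings

In A.5–A.7, Assumptions 1 and 3 hold and $m/T\to0$. Put $\theta=(d+L\sqrt T)/n$. Since $n\ge T^{3/4}/C$, we have $\theta\to0$. Let $(Z_j,D_j)$, $j\le L$, be independent copies of
$$
Z=\frac1b\sum_{t=1}^b\varepsilon_{u,t}X_t',\qquad D=\frac1b\sum_{t=1}^bX_tX_t'-Q .
$$

**Lemma A.1:** *Let $1\le s\le L$, and let $F,M_2,\dots,M_s$ be nonrandom with $\|F\|_F\le1$ and $\|M_i\|\le1$. Let $Y$ stand for $Z$ or $D$. Let $U$ be the average of*
$$
h(j_1,\dots,j_s)=\operatorname{tr}(FY_{j_1}M_2D_{j_2}\cdots M_sD_{j_s})
$$
*over all ordered tuples of distinct indices. Then $\mathbb EU=0$ and, for large $T$,*
$$
\mathbb EU^2\le \frac Cn(C\theta)^{s-1}\ \text{ if }Y=Z,\qquad \mathbb EU^2\le(C\theta)^s\ \text{ if }Y=D .
$$

*Proof.* The mean is zero by independence. We bound the variance in four steps.

*Step 1: one block.* Let $a_1,\dots,a_4$ be random vectors of dimension at most $2d$ with $|a_i|_4\le1$, and let $\mathcal T=\mathbb E[a_1\otimes a_2\otimes a_3\otimes a_4]$. Let $(\dot a_i)$ be an independent copy. By conditioning and (3), $a_i'\dot a_i$ has $L^4$ norm at most $\sqrt{2d}$. For a unit vector $c$, the product $(c'a_1)(c'\dot a_1)$ has $L^4$ norm at most one. Hölder's inequality gives
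$$
\|\mathcal T\|_F^2=\mathbb E\prod_{i=1}^4a_i'\dot a_i\le(2d)^2,\qquad
\|\mathcal T(c,\cdot,\cdot,\cdot)\|_F^2=\mathbb E\Big[(c'a_1)(c'\dot a_1)\prod_{i=2}^4a_i'\dot a_i\Big]\le(2d)^{3/2}.
$$
It also bounds $\mathcal T$ by one on any four unit vectors.

For $t'\ge t$, the vector $v^\circ=v_{t'}^{(t'-t)}$ has the law of $v_{t'}$ and is independent of $v_t$. Hence
$$
\operatorname{Cov}(v_t\otimes v_t,\,v_{t'}\otimes v_{t'})=\mathbb E\big[v_t\otimes v_t\otimes\{(v_{t'}-v^\circ)\otimes v_{t'}+v^\circ\otimes(v_{t'}-v^\circ)\}\big].
$$
Both $Z$ and $D$ equal $b^{-1}\sum_tv_tv_t'-G$ multiplied on each side by bounded matrices. Sum over $t,t'$ and use (5). For $Y,\dot Y\in\{Z,D\}$, the four-index tensor $\mathbb E[Y\otimes\dot Y]$ then has:

- **(a)** Frobenius norm at most $Cd/b$;
- **(b)** operator norm at most $Cd^{3/4}/b$ as a map between any one index and the other three;
- **(c)** absolute value at most $C/b$ on any four unit vectors.

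*Step 2: one ordering.* By (c), $\mathbb E\|DM\|_F^2\le(Cd/b)\|M\|_F^2$ for nonrandom $M$. By (a), $\mathbb E[\operatorname{tr}(DM)]^2\le(Cd/b)\|M\|_F^2$. By Assumption 3[1] and [3], $X_t\otimes\varepsilon_{u,t}$ is a martingale difference with bounded covariance, so $\mathbb E[\operatorname{tr}(ZM)]^2\le(C/b)\|M\|_F^2$.

Let $\iota=1/d$ if $Y=Z$, and $\iota=1$ otherwise. Integrating out blocks $1,\dots,s$ in turn gives $\mathbb Eh^2\le\iota(Cd/b)^s$. By Cauchy–Schwarz, the same bound holds for the absolute value of
$$
c(\pi)=\mathbb E\big[h(1,\dots,s)\,h(\pi(1),\dots,\pi(s))\big],
$$
for every permutation $\pi$ of $\{1,\dots,s\}$.

*Step 3: two orderings.* Call $i\in\{2,\dots,s-1\}$ a *turn* of $\pi$ if $\pi(i-1)$ and $\pi(i+1)$ are both larger or both smaller than $\pi(i)$. Let $\tau$ be the number of turns.

By independence, $c(\pi)$ is a contraction of tensors on a graph. The vertices are two copies of $F$ and the blocks $1,\dots,s$. The edges are the summation indices, and they form one cycle for each trace. Absorb each $M_i$ into the factor on its right. Every block then carries a tensor satisfying (a) and (b).

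Contract the vertices in the order $F,F,1,\dots,s$, in the manner of Mingo and Speicher (2012). Each vertex acts as a linear map from its edges to earlier vertices to its edges to later vertices, and as the identity on all other open edges. So $|c(\pi)|$ is at most the product of the operator norms of these maps. Each operator norm is at most the corresponding Frobenius norm.

In the first cycle, every block $j<s$ has one earlier and one later neighbor. If $j=\pi(i)$ for a turn $i$, its two neighbors in the second cycle are both earlier or both later. Its four edges then split one against three, and (b) applies. There are at least $\tau-1$ such blocks, so $|c(\pi)|\le(Cd/b)^sd^{-(\tau-1)/4}$. Combining this with Step 2,
$$
|c(\pi)|\le\iota\,(Cd/b)^s\,d^{-(\tau-5)_+/4}.
$$

*Step 4: counting.* Terms of $U$ with different index sets are uncorrelated, since some block then appears exactly once. Using $L!/(L-s)!\ge(L/e)^s$ and $n=Lb$,
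$$
\mathbb EU^2=\frac{(L-s)!}{L!}\sum_\pi c(\pi)\le\iota\,(Cd/n)^s\sum_\pi d^{-(\tau-5)_+/4}.
$$
If $d\le\sqrt T$, bound the last sum by $s!\le L^{s-1}$ and use $dL/n\le\theta$.

If $d>\sqrt T$, then $d^{1/4}\ge e^{s/9}$ for large $T$. A permutation with $\tau$ turns has $\tau+1$ monotone runs. It is determined by the direction of the first run and by the first run containing each value, so there are at most $2(\tau+1)^s$ of them. The last sum is then at most
$$
2\Big[\sum_{\tau\ge0}(\tau+1)e^{-(\tau-5)_+/9}\Big]^s\le C^s .
$$
Both cases give the stated bounds. ∎

### A.6 Expansion of the pair estimators

Call a family of terms *negligible* if its maximal norm over segments or pairs is $o_p(T^{-c})$ for every $c>0$.

**Lemma A.2:** *On pilot events of probability tending to one, and on an enlarged probability space,*
$$
\sqrt{2n}\,\widehat\kappa_i=\xi_i+\delta_i+\text{negligible},\qquad i=1,\dots,K .
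$$
*Given the pilot, the pairs $(\xi_i,\delta_i)$ are i.i.d. with mean zero, and $|\delta_i|_2\to0$ uniformly on these events. The $\xi_i$ are independent of the pilot, have covariance $V_0$, and satisfy $|\xi_i|_4\le C$.*

*Proof.* Put $P=\widetilde Q^{-1}$, $A=I-QP$ and $E_0=\widetilde\Theta-\Theta$. By A.1 there is a nonrandom $\eta\to0$ such that, with probability tending to one, $\|A\|$ and all estimation errors of Step 1 are at most $\eta$. Condition on a pilot in this event.

Compute $Z_j,D_j$ from block $I_j$ of a segment. Then $\mathcal U_j(\Theta+E)-\Theta=E(A-D_jP)+Z_jP$. Therefore $\widehat\Theta-\Theta=E^{\rm in}+E^\dagger$, where
$$
E^{\rm in}=\frac1{L!}\sum_\pi E_0\prod_{l=1}^L(A-D_{\pi(l)}P),\qquad
E^\dagger=\frac1{L!}\sum_\pi\sum_{l=1}^LZ_{\pi(l)}P\prod_{l'>l}(A-D_{\pi(l')}P).
$$

*Independent blocks.* For each stretch, recompute its data after replacing all earlier shocks by a fresh independent copy. The new blocks are independent of each other and of the pilot, and each keeps its original law.

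By (3), (5) and Markov's inequality, with probability tending to one all old and new block moments have norm at most $T^3$ and differ by at most $T^3\rho^g$. The estimators are built from sums of $O(L)$ products of $O(L)$ such factors. They therefore change by at most $T^{CL}\rho^g$, which is negligible because $g/\log^2T\to\infty$. We use the new blocks from here on.

*The initial error.* The expansion of $E^{\rm in}$ has $\binom Ls$ terms with $s$ factors $D$ and $L-s$ factors $A$. Averaging such a term over $\pi$ averages it over distinct $s$-tuples. By Lemma A.1, each entry of $E^{\rm in}$ has $L^2$ norm at most
$$
\sum_{s=0}^L\binom Ls\eta^{L-s}(C\theta)^{s/2}=(\eta+\sqrt{C\theta})^L .
$$
As $L\ge\log T$, the term $E^{\rm in}$ is negligible.

*The slopes.* The expansion of $E^\dagger$ consists of the averages over distinct tuples of
$$
(-1)^{s-1}Z_{j_1}PA^{i_1}D_{j_2}PA^{i_2}\cdots D_{j_s}PA^{i_s},\qquad s\ge1,\quad s+i_1+\dots+i_s\le L .
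$$
All have mean zero. By Lemma A.1, those with $s\ge2$ contribute to $|\sqrt n\operatorname{vec}E^\dagger|_2$ at most
$$
\sum_{s\ge2}C^s(1-\eta)^{-s}(C\theta)^{(s-1)/2}\le C\sqrt\theta .
$$
Those with $s=1$ sum to $\bar ZP\sum_{i<L}A^i=\bar ZQ^{-1}(I-A^L)$, where $\bar Z=L^{-1}\sum_jZ_j$ and $|\sqrt n\operatorname{vec}\bar Z|_2\le C$.

By (4), $\bar ZQ^{-1}S=n^{-1}\sum_t\varepsilon_{u,t}\varepsilon_{x,t}'$. The GLS matrix in Step 2 is fixed given the pilot and lies within $C\eta$ of $H'$. Apart from a negligible term, $\sqrt n\widehat\beta$ thus equals $n^{-1/2}\sum_tH'(\varepsilon_{x,t}\otimes\varepsilon_{u,t})$ plus a centered vector whose $|\cdot|_2$ norm is at most $C(\eta+\sqrt\theta)$.

*The intercepts.* Here $y_t=u_t$. Over a block, $\sum_t(u_t-\Xi_u\varepsilon_t)$ telescopes to the difference of two centered linear processes with bounded $|\cdot|_2$ norm. These differences contribute at most $C\sqrt{L/n}=Cb^{-1/2}$ to $|\delta_i|_2$.

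Let $B_1^\dagger$ be $\widehat B_1$ without its negligible part. It is centered and independent of $\bar x_2$. So $B_1^\dagger\bar x_2$ is centered and, for a unit vector $a$,
$$
n\,\mathbb E(a'B_1^\dagger\bar x_2)^2\le C\,\mathbb E\|\bar x_2\|^2\le Ck/n\to0 .
$$
The other cross product is treated in the same way.

The lemma follows with $\xi_i=(2n)^{-1/2}\sum_t\psi_t$, summed over the blocks of pair $i$. Burkholder's inequality gives $|\xi_i|_4\le C$. ∎

### A.7 Proofs of Theorems 1–3

**Lemma A.3:** *Let $\zeta_1,\dots,\zeta_K$ be i.i.d. centered vectors of dimension at most $2q$, with covariance $\Gamma$ and $|\zeta_i|_4\le C$. Let $M$ be symmetric with bounded norm. If $K,q\to\infty$ and $q^{-1}\operatorname{tr}[(M\Gamma)^2]\to c_*>0$, then*
$$
(K\sqrt q)^{-1}\sum_{i\ne j}\zeta_i'M\zeta_j\xrightarrow{d}\mathcal N(0,2c_*).
$$

*Proof.* Let $s_j=\sum_{i<j}\zeta_i$. The sum is a martingale with increments $2\zeta_j'Ms_j$ and conditional variances $4s_j'M\Gamma Ms_j$. These have mean $4(j-1)\operatorname{tr}[(M\Gamma)^2]$. Separating diagonal and off-diagonal terms shows that their standard deviations are $O(K^{1/2}q+Kq^{1/2})$. Their sum divided by $K^2q$ therefore tends to $2c_*$ in probability.

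The fourth moments of the increments add up to $O(\sum_j\mathbb E\|s_j\|^4)=O(K^3q^2)=o(K^4q^2)$. The martingale central limit theorem applies. ∎

*Theorem 1.* For a unit vector $a$, Lemma A.2 gives $\sqrt{2nK}\,a'\widehat\kappa=K^{-1/2}\sum_ia'\xi_i+o_p(1)$. Apply Lyapunov's theorem, using $V_0=V$ and $2nK/T\to1$. The claim about $\widetilde V$ was proved in A.1. ∎

*Theorems 2 and 3.* Multiplying $(R,r)$ by an invertible matrix leaves the statistics unchanged, so take $RVR'=I_q$. Put $\Delta=-\sqrt T\,r$, so that $\|\Delta\|^2=\lambda$, and put $\zeta_i=R\xi_i$. The covariance $\Gamma=RV_0R'$ lies between $C^{-1}I$ and $CI$, and equals $I$ under Assumption 2. Since $\|R\widetilde VR'-I\|\le C\eta$, Lemma A.2 gives
$$
\nu_i=\zeta_i+\dot\delta_i+K^{-1/2}\widetilde\Delta+\text{negligible}.
$$
Given the pilot, the $(\zeta_i,\dot\delta_i)$ are i.i.d. and centered, $|\dot\delta_i|_2\to0$, and $\widetilde\Delta$ is fixed with $\|\widetilde\Delta-\Delta\|\le o(1)\sqrt\lambda$.

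For i.i.d. centered pairs $(a_i,\dot a_i)$,
$$
\mathbb E\Big(\sum_{i\ne j}a_i'\dot a_j\Big)^2\le2K^2\operatorname{tr}(\operatorname{Var}a_1\operatorname{Var}\dot a_1).\tag{7}
$$
By (7), the products of $\dot\delta_i$ with $\zeta_j$ or $\dot\delta_j$ contribute $o_p(\sqrt q)$ to $\mathcal W$ and to $\mathcal W(\sigma)$. Their products with $\widetilde\Delta$ contribute $o_p(1)\sqrt\lambda$. In $\mathcal W(\sigma)$ the vectors $\sigma_iK^{-1/2}\widetilde\Delta$ are centered, so (7) bounds all terms containing them by $O_p(\sqrt{\lambda/K}+\lambda/K)$.

Writing $\mathcal Q(\sigma)=(K-1)^{-1}\sum_{i\ne j}\sigma_i\sigma_j\zeta_i'\zeta_j$, we conclude that
$$
\begin{aligned}
\mathcal W-q&=\mathcal Q(1,\dots,1)+2K^{-1/2}\textstyle\sum_i\Delta'\zeta_i+\lambda+o_p(\sqrt q+\lambda),\\
\mathcal W(\sigma)-q&=\mathcal Q(\sigma)+o_p(\sqrt q+\lambda).
\end{aligned}
$$
Let $\dot\sigma$ be a second, independent sign vector. Every subsequence has a further subsequence of one of three kinds.

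*Case 1: $\lambda/\sqrt q\to\infty$.* Then $\mathcal W-q=\lambda(1+o_p(1))$, whereas $c_q-q=O(\sqrt q)$ and $c^*-q=o_p(\lambda)$. Both rejection probabilities tend to one, as does $\pi_q(\lambda)$.

*Case 2: $q$ is constant, and $\Delta$ and $\Gamma$ converge.* Denote the limits by the same letters. The central limit theorem and the law of large numbers give $\mathcal W-q\xrightarrow{d}\|\zeta+\Delta\|^2-\operatorname{tr}\Gamma$, with $\zeta\sim\mathcal N(0,\Gamma)$. If $\Gamma=I$, the limit of $\mathcal W$ is $\chi^2_q(\|\Delta\|^2)$. The vectors $\sigma_i\zeta_i$ and $\dot\sigma_i\zeta_i$ are uncorrelated, so $(\mathcal Q(\sigma),\mathcal Q(\dot\sigma))$ converges to two independent copies of $\|\zeta\|^2-\operatorname{tr}\Gamma$.

*Case 3: $q\to\infty$, $\lambda/\sqrt q\to\lambda_0<\infty$ and $q^{-1}\operatorname{tr}\Gamma^2\to c_*$.* Lemma A.3 gives $(\mathcal W-q)/\sqrt q\xrightarrow{d}\mathcal N(\lambda_0,2c_*)$. If $\Gamma=I$, this is also the limit of $(\chi_q^2(\lambda)-q)/\sqrt q$. Now apply Lemma A.3 to $(\sigma_i\zeta_i',\dot\sigma_i\zeta_i')'$ with $M=\operatorname{diag}(a_1I,a_2I)$. By the Cramér–Wold device, $(\mathcal Q(\sigma),\mathcal Q(\dot\sigma))/\sqrt q$ converges to two independent $\mathcal N(0,2c_*)$ variables.

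Taking $\Gamma=I$ in the three cases proves Theorem 2.

In Cases 2 and 3, consider the conditional distribution function of $(\mathcal W(\sigma)-q)/\sqrt q$ at a fixed point. Convergence to independent copies shows that its mean tends to the limiting null distribution function and its variance tends to zero. The null limit is continuous and strictly increasing on its support, so $(c^*-q)/\sqrt q$ converges in probability to its upper $\gamma$ quantile. When $\Gamma=I$, that quantile is the limit of $(c_q-q)/\sqrt q$. Together with Case 1, this proves Theorem 3. ∎

### A.8 Proof of Theorem 4

Pass to a subsequence on which $N/T\to\ell_1$ and $k/T\to\ell_2$ in $[0,\infty]$, with $\ell_1+\ell_2>0$, and on which $N$ is constant or diverges. Let $T'=T+p$. Let $\mathbf X$ and $\mathbf Y$ be the matrices with rows $x_t'$ and $y_t'$.

*Priors.* Let $\Sigma_{uu}^{-1}$ be Wishart with $N$ degrees of freedom and scale $I_N$. Given $\Sigma_{uu}$, draw $\alpha\sim\mathcal N(0,h\Sigma_{uu}/T)$ and, independently, draw the columns of $B$ i.i.d. from $\mathcal N(0,s_T\Sigma_{uu})$. Take $h=0$ under the null and $h=N^{-1/2}$ under the alternative. Under the alternative $\lambda\sim h\chi_N^2$, so the prior mean of $\pi_N(\lambda)$ is
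$$
\mathbb P\{(1+h)\chi_N^2>c_N\}.\tag{8}
$$

*The best test given $\mathbf X$.* Put $M=I+s_T\mathbf X\mathbf X'$ and $\vartheta=\mathbf 1'M^{-1}\mathbf 1/T$. Premultiply $\mathbf Y$ by $M^{-1/2}$, and then by an orthogonal matrix taking $M^{-1/2}\mathbf 1$ to the first axis. Given $\mathbf X$ and $\Sigma_{uu}$, the rows become independent centered normal vectors. The first, $\zeta$, has covariance $(1+h\vartheta)\Sigma_{uu}$. The others have covariance $\Sigma_{uu}$; let $\mathbf S$ be the sum of their outer products.

Integrating out $\Sigma_{uu}$ gives a density proportional to
$$
(1+h\vartheta)^{-N/2}\Big[\det(I+\mathbf S)\Big(1+\frac{F}{1+h\vartheta}\Big)\Big]^{-(N+T')/2},\qquad F=\zeta'(I+\mathbf S)^{-1}\zeta .
$$
The likelihood ratio is increasing in $F$. Moreover, $F/(1+h\vartheta)$ is distributed as a ratio $\chi_N^2/\chi_{T'}^2$ of independent chi-squares.

By the Neyman–Pearson lemma, a test of conditional size $\gamma'$ has conditional power at most
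$$
\mathcal P(\gamma',\vartheta)=\mathbb P\{(1+h\vartheta)\chi_N^2/\chi_{T'}^2>f_{\gamma'}\},
$$
where $f_{\gamma'}$ is the upper $\gamma'$ quantile of the ratio. This envelope is concave in $\gamma'$ and increasing in both arguments.

*Comparison.* As $s_T\to\infty$ with $T$ fixed, $T\vartheta$ decreases to the squared distance from $\mathbf 1$ to the column space of $\mathbf X$. That squared distance is $T'$ times a $\operatorname{Beta}((T'-k)/2,k/2)$ variable if $k<T'$, and zero otherwise. Fix $\vartheta_*>(1-\ell_2)_+$ and choose $s_T$ so large that $\mathbb P(\vartheta>\vartheta_*)\to0$.

The conditional sizes of $\varphi_T$ average to at most $\gamma+o(1)$. By Jensen's inequality and concavity, the prior mean of its power is at most $\mathcal P(\gamma,\vartheta_*)+o(1)$.

If $N$ is constant, then $\ell_2>0$ and we may take $\vartheta_*<1$. The bound tends to $\mathbb P\{(1+h\vartheta_*)\chi_N^2>c_N\}$, which is smaller than (8).

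If $N\to\infty$, the logarithm of the chi-square ratio is asymptotically normal with variance $2/N+2/T'$. The bound tends to $\Phi(\vartheta_*/\sqrt{2(1+\ell_1)}-z_\gamma)$, whereas (8) tends to $\Phi(1/\sqrt2-z_\gamma)$. Since $\ell_1+\ell_2>0$, we may take $\vartheta_*<\sqrt{1+\ell_1}$.

In both cases the prior mean of $\pi_N(\lambda)-\mathbb E\varphi_T$ has a positive lower limit along the subsequence. Its supremum over $\mathcal G_T$ is at least as large. ∎
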